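# The slow branch of a perfect sampler: a birthday threshold for black-box Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Göbel, Liu, Manurangsi and Pappik turn a rapidly mixing Markov chain into a perfect sampler by examining, with tiny probability, the entire state space. We determine how far this slow branch can be shortened when the chain is a black box.

Consider reversible chains on an unknown set of strings, with absolute spectral gap at least $\gamma$ and stationary probabilities at least $1/N$. We ask for a perfect sampler that exceeds $s$ queries with probability at most $\delta$. Assume that $\gamma$ is below an absolute constant, that $\delta\le N^{-C}$ for a large constant $C$, and that $\gamma^{-1}\ln(1/\delta)=N^{o(1)}$. For every small fixed $\eta>0$, the optimal expected number of queries is
$$\Theta\Big(\frac1\gamma\ln\frac1\delta\Big)\ \text{ if } s=N^{1/2-\eta},\qquad \Theta\Big(\frac1\gamma\min\Big\{\ln\frac1\delta,\frac{\ln N}{\eta}\Big\}\Big)\ \text{ if } s=N^{1/2+\eta},$$
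with implied constants independent of $\eta$. Below the birthday bound, the reduction of Göbel et al. is therefore optimal. Above it, a new sampler attains the second term of the minimum. The lower bounds hold already for bounded-degree chains with a uniform stationary distribution and a known number of states.

## 1 Introduction

A perfect sampler returns a sample whose distribution is exactly the target. Göbel, Liu, Manurangsi and Pappik [GLMP24] showed that rapid mixing suffices to build one. From a reversible chain with absolute spectral gap $\gamma$ and stationary probabilities at least $1/N$, they obtain a perfect sampler with expected time $O(\gamma^{-1}\ln N)$. It nearly always runs the chain and returns the final state. On the remaining runs it computes the whole transition matrix and corrects the bias.

In applications $N$ is exponential in the input size, so these rare runs are extremely slow. Their probability can be reduced to $\delta$, but then the ordinary runs take about $\gamma^{-1}\ln(N/\delta)$ steps. This raises the following question.

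> Does every perfect sampler built from a rapidly mixing chain need a slow branch? If so, how short and how rare can that branch be?

Earlier work concerns mainly the expected cost. An informal argument in [GLMP24], based on two expanders joined by an edge, suggests that the logarithmic factor in the expected time is needed. Lovász and Winkler [LW95] and Propp and Wilson [PW98] sample exactly from an unknown chain without any promise on its mixing time. Crank and Fill [CF02] show that interruptible exact sampling from one passively observed trajectory is impossible. For approximate sampling of a vertex by exploring a graph, Chierichetti and Haddadan [CH18] prove tight query bounds. None of these results restricts rare runs under a promised spectral gap.

There is also reason to hope that slow branches are avoidable. For spin systems with coupling independence and bounded marginals, Liu, Wang, Yin and Zhou [LWYZ26] correct the bias using samples and a Bernoulli factory, without computing any distribution by brute force.

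The scale $\sqrt N$ is familiar from collision methods. These are used to test expansion [GR00, GR02], to estimate transition probabilities (see [BL15]), and to sample approximately when the mixing time is unknown [BM07]. Yan et al. [YLC+26] recently showed that collisions govern the expected cost of sampling exactly from an integer power of an unknown distribution. In our problem the expected cost can be logarithmic in $N$, and the collision scale appears only in the tail.

### 1.1 Our contributions

An **$(N,\gamma)$-chain** is an irreducible reversible chain $P$ on a set $\Omega\subseteq\{0,1\}^{\lceil3\log_2N\rceil}$, with absolute spectral gap at least $\gamma$ and stationary distribution $\pi\ge1/N$. In particular $|\Omega|\le N$.

A sampler receives $N$, $\gamma$ and one state $o\in\Omega$. A **query** at a string $x$ returns $\pi(x)$ and all nonzero entries of the row $P(x,\cdot)$, or reports that $x\notin\Omega$. Computation and coin flips are free. A **perfect sampler** halts almost surely with output distribution $\pi$ on every $(N,\gamma)$-chain and every starting state. We write $\tau$ for its number of queries, and
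$$F(s)=\sup_{P,o}\Pr[\tau>s].$$
Let $\mathrm{Cost}(s,\delta)$ be the infimum of $\sup_{P,o}\mathbb E\tau$ over perfect samplers with $F(s)\le\delta$.

**Theorem 1 (Main theorem).** *There are absolute constants $\gamma_0,\eta_0,C_0>0$ such that the following holds for all large $N$. Let $\gamma\le\gamma_0$ and $0<\delta\le N^{-C_0}$, and suppose that $t_\delta:=\gamma^{-1}\ln(1/\delta)\le N^{1/10}$.*

1. *If $3t_\delta\le s\le\sqrt N/t_\delta$, then*
$$\mathrm{Cost}(s,\delta)=\Theta\Big(\frac1\gamma\ln\frac1\delta\Big).$$
2. *If $s=N^{1/2+\eta}$, where $\eta\le\eta_0$ and $N^\eta\ge t_\delta^{32}$, then*
$$\mathrm{Cost}(s,\delta)=\Theta\Big(\frac1\gamma\min\Big\{\ln\frac1\delta,\ \frac{\ln N}{\eta}\Big\}\Big).$$

The sampler of [GLMP24] attains the first bound already at $s=3t_\delta$. Thus raising the query limit almost to $\sqrt N$ gains only a constant factor. In the second range, the cost stops depending on $\delta$ once $\delta\le N^{-1/\eta}$.

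For example, take $N=2^n$, a small constant gap, and $\delta=e^{-n^3}$. For a small fixed $\eta$, the theorem gives:

| Query limit $s$ | Optimal expected number of queries |
|---|---|
| from $n^4$ to $2^{n/2}/n^4$ | $\Theta(n^3)$ |
| $2^{n/2}n^{100}$ | $\Theta(n^2/\ln n)$ |
| $2^{(1/2+\eta)n}$ | $\Theta(n/\eta)$ |

Theorem 1 follows from two more detailed statements. In both, $\kappa$ measures the expected cost in units of $\gamma^{-1}\ln N$.

**Theorem 2 (Lower bound).** *There are absolute constants $\gamma_0,c>0$ and $C\ge1$ such that the following holds for all large $N$. Let $\gamma\le\gamma_0$, $\kappa\ge1$ and $t=\kappa\gamma^{-1}\ln N\le N^{1/10}$. Every perfect sampler with $\mathbb E\tau\le t$ on all inputs satisfies:*

- *(a) $F(\sqrt N/t)\ge N^{-C\kappa}$.*
- *(b) If $\kappa\le c\ln N$ and $t\le N^\eta\le N^{1/8}$, then $F(N^{1/2+\eta})\ge N^{-C\kappa}$ or $F(\sqrt N/t)\ge N^{-C\eta\kappa}$.*
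- *(c) $F(N^{1/2+c/\kappa}/t^2)\ge N^{-C\kappa}$.*

*This remains true if the sampler only has to handle symmetric chains in which each state has at most $17$ neighbours and $|\Omega|$ is known.*

**Theorem 3 (Upper bound).** *Let $N$ be large, $0<\gamma\le1$, $0<\eta\le1/8$ and $\kappa\ge30/\eta$. Suppose that $t=\kappa\gamma^{-1}\ln N\le N^{\eta/16}$. There is a perfect sampler with $\mathbb E\tau\le t$ on all inputs, and with*
$$F(t)\le2N^{-\eta\kappa/30},\qquad F(N^{1/2+\eta})\le\exp(-N^{\eta/8}).$$

Where both theorems apply, they also determine how rare the slow branch can be. A branch of length $N^{1/2+\eta}$ must be entered with probability $N^{-O(\eta\kappa)}$, and probability $N^{-\Omega(\eta\kappa)}$ suffices. Our sampler can still read the entire chain, but the probability of doing so is covered by the bound $\exp(-N^{\eta/8})$.

**Proof overview.** The usual birthday argument says that a short exploration of a random graph probably sees no cycle. That is too weak here, because cycles can be far more likely than the runs we want to detect. We use an exact cancellation instead.

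Place a two-edge switch on every edge of a path from the start to the output. Every setting of the switches gives an expander, so the alternating sum of the output probabilities over all settings is zero. Runs that miss a switch cancel in pairs. Runs that follow the intact path must therefore be balanced by runs that find every switch although the path is broken. We count these, and show that short runs contribute too little.

Switchings are a standard tool for random regular graphs [MW90], and the pairing of runs is the principle behind the polynomial method for decision trees [NS94]. Centring the edges of a path and controlling cycles in small balls are also ingredients of Bordenave's proof of Friedman's theorem [Bor20].

For the upper bound, we write the bias of a long walk as the expectation of a product of $\Theta(\kappa)$ factors. Collision counts estimate each factor by a random variable of size $N^{-\Omega(\eta)}$. The product is so small that a rejection sampler rarely needs to evaluate it.

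### 1.2 Research directions

Theorem 1 leaves a window of width $\mathrm{poly}(t_\delta)$ around $s=\sqrt N$. It also leaves open the range where $\ln(1/\delta)$ is a large power of $N$. Our upper bound uses reversibility, and we do not know the threshold without it. Finally, the lower bounds concern black-box reductions. They do not exclude better samplers for particular combinatorial problems.

### 1.3 Organization

Section 2 collects facts about chains and random graphs. Section 3 proves the lower bound for expanders, and Section 4 extends it to smaller gaps. Section 5 constructs the sampler. Section 6 deduces the main theorem.

## 2 Preliminaries

All implied constants are absolute, and "large" means larger than an absolute constant.

**Markov chains.** Put $q_j(x,y)=P^j(x,y)/\pi(y)$. Every $(N,\gamma)$-chain satisfies the standard bound [LP17, Section 12.2]
$$|q_j(x,y)-1|\le Ne^{-\gamma j}.\tag{1}$$
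Expanding the product and using stationarity gives
$$\sum_z\pi(z)\,(q_i(x,z)-1)(q_j(z,y)-1)=q_{i+j}(x,y)-1.\tag{2}$$

**Coloured graphs.** Let $M$ be large and even. A *coloured graph* $G$ on $[M]$ consists of $16$ perfect matchings, one for each colour. Parallel edges are allowed. A *random* coloured graph has independent uniform matchings.

Let $\lambda(G)$ be the second smallest eigenvalue of the Laplacian. Call $G$ **good** if $\lambda(G)\ge4$, and **very good** if $\lambda(G)\ge8$.

Friedman [Fri08] proved the following. For fixed $d\ge3$ and $\varepsilon>0$, the second adjacency eigenvalue of a union of $d$ independent uniform perfect matchings is at most $2\sqrt{d-1}+\varepsilon$ with probability $1-o(1)$. Since $2\sqrt{15}<8$, a random coloured graph is very good with probability $1-o(1)$.

**Observation 4.** *If we delete a subgraph of maximum degree $2$ from a very good graph and then add any edges, the result has $\lambda\ge4$.*

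Indeed, the Laplacian of the deleted subgraph has norm at most $4$, and that of the added edges is positive semidefinite.

A **graph algorithm** knows $M$ and a root $o\in[M]$. It may query any pair $(v,\alpha)$, and then learns the edge of colour $\alpha$ at $v$. We write $Q$ for its number of queries, $H$ for the set of edges it learns, and $Y\in[M]$ for its output.

**Cycles and paths.** Let $r(H)$ be the dimension of the cycle space of $H$ over $\mathbb F_2$. At most $2^{r(H)}$ subsets of $H$ have a prescribed set of odd-degree vertices. All paths below are simple.

**Lemma 5.** *If a graph algorithm makes at most $s\le M/4$ queries to a random coloured graph, then $\Pr[r(H)\ge i]\le(4s^2/M)^i/i!$ for every integer $i\ge0$.*

*Proof.* Given the past, a query whose answer is not already known returns a uniform vertex from a set of size at least $M/2$. It increases $r(H)$ by at most one, and only if that vertex is among the at most $2s$ endpoints of known edges. This has probability at most $4s/M$. Take a union bound over sets of $i$ queries. ∎

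Set $h=\lfloor\frac18\log_{16}M\rfloor-1$. Then $16^{h+1}\le M^{1/8}$ and $h\ge(\ln M)/23$. Let $H_z$ be the set of edges with an endpoint at distance less than $h$ from $z$, and put $\rho=\max_zr(H_z)$. Each $H_z$ can be learned with at most $M^{1/8}$ queries. By Lemma 5, a random coloured graph satisfies
$$\Pr[\rho\ge i]\le M^{1-i/2}.\tag{3}$$

**Lemma 6.** *Let $H$ be a set of edges of $G$, and put $\Gamma=16\,(2r(H)+2)\,2^\rho$. For every integer $i\ge1$, any two vertices are joined by at most $\Gamma^i$ paths in $H$ of length at most $ih$.*

*Proof.* We may assume that the two vertices $v,w$ are distinct and connected in $H$. Let $H'$ be the union of all $v$–$w$ paths in $H$. Its vertices other than $v,w$ have degree at least $2$, and
$$\sum_z(\deg_{H'}z-2)=2r(H')-2.$$
Mark $v$, $w$ and all vertices of degree at least $3$ in $H'$. At most $2r(H)+2$ vertices are marked.

We encode a path in rounds, each starting at a marked vertex $z$. First record the last marked vertex $z'$ reached within the next $h$ steps, possibly $z$ itself. Then record the subpath from $z$ to $z'$. It lies in $H_z$, so there are at most $2^\rho$ choices. If $z'\ne w$, record the next edge, after which the path is forced until the next marked vertex. Stop on reaching $w$.

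Each round has at most $\Gamma$ possible records. Every round except the last advances more than $h$ steps, so there are at most $i$ rounds. ∎

## 3 Exact sampling on random expanders

A graph algorithm can output a uniform vertex without making any queries. We show that it cannot do so cheaply if it usually also finds a short path to that vertex.

**Proposition 7.** *Let $M$ be large and even, and let $T$ be an integer with $\ln M\le T\le M^{1/8}$. Suppose that a graph algorithm has the following properties.*

- *(i) On every good graph it halts almost surely, and $Y$ is uniform.*
- *(ii) For a random coloured graph $G$, with probability at least $2/3$, $G$ is very good and $H$ contains an $o$–$Y$ path of length between $1$ and $T$.*

*Put $f(s)=\max_{G\text{ good}}\Pr[Q>s]$ and $s_0=\sqrt M/1000$. Then:*

- *(a) $f(s_0)\ge e^{-5T}$.*
- *(b) If $T\le(\ln M)^2/500$, $s\le M^{3/4}$ and $f(s)<e^{-5T}$, then*
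$$f(s_0)\ge(T+s^2/M)^{-240T/\ln M}.$$

Fix such an algorithm for the rest of this section.

### 3.1 Routes and cancellation

A **route** $\Pi$ of length $\ell\in[T]$ consists of $3\ell+1$ distinct vertices
$$v_0=o,\ v_1,\dots,v_\ell,\qquad u_1,\dots,u_\ell,\qquad w_1,\dots,w_\ell,$$
and colours $\alpha_1,\dots,\alpha_\ell$ with $\alpha_j\ne\alpha_{j+1}$. Its **weight** is $M^{-\ell}$. Its $j$th **switch** has two positions, each consisting of two edges of colour $\alpha_j$:
$$\text{position }0:\ \{v_{j-1}v_j,\ u_jw_j\},\qquad\text{position }1:\ \{v_{j-1}u_j,\ v_jw_j\}.$$

We say that $G$ contains $\Pi$ in position $x\in\{0,1\}^\ell$ if it contains switch $j$ in position $x_j$ for every $j$. The route is then **intact** if $x=0$, and **broken** otherwise.

Switches of the same colour are vertex-disjoint, so the switches can be flipped independently. If $\Pi$ is intact in $G$, let $G_x$ be the coloured graph obtained by moving it to position $x$. When $G$ is very good, every $G_x$ is good by Observation 4.

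Given $G$ and $v_{j-1}$, a switch in position $0$ is determined by $(\alpha_j,u_j)$, and one in position $1$ by $(\alpha_j,v_j)$. Hence the routes contained in any one graph have total weight at most
$$\sum_{\ell=1}^T32^\ell\le e^{4T}.\tag{4}$$

A run **touches** a switch if $H$ contains one of its two current edges. It **covers** a route contained in its input if it touches every switch and outputs $v_\ell$. Let $X$ be the total weight of the broken routes covered by the run. Set $X=0$ if the input is not good.

**Lemma 8.** *For a random coloured graph, $\mathbb EX\ge1/2$.*

*Proof.* Let $\Pi$ be intact in a very good graph $G$. By (i),
$$\sum_x(-1)^{|x|}\Pr[Y=v_\ell\text{ on }G_x]=\frac1M\sum_x(-1)^{|x|}=0.$$

Fix the algorithm's random choices. Suppose that the run on $G_x$ leaves some switch untouched, and flip the first such switch. No answer to a query changes, so the output and the set of untouched switches stay the same. This pairs up the positions $x$ on which some switch is untouched, and the members of a pair have opposite signs. Only covering runs remain in the sum. Therefore
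$$\Pr[\text{the run on }G\text{ covers }\Pi]\le\sum_{x\ne0}\Pr[\text{the run on }G_x\text{ covers }\Pi].\tag{5}$$

Multiply (5) by the weight of $\Pi$, sum over all such pairs $(G,\Pi)$, and divide by the number of coloured graphs. The map $(G,\Pi,x)\mapsto(G_x,\Pi)$ is injective and each $G_x$ is good. So the right side is at most $\mathbb EX$.

For the left side, take a run as in (ii) and an $o$–$Y$ path in $H$ of length $\ell\in[T]$. We extend this path to an intact route by choosing $u_1,\dots,u_\ell$ in turn. Each $u_j$ and its partner of colour $\alpha_j$ must avoid at most $3T$ vertices, which leaves at least $M-6T$ choices. The run covers all of these routes. Thus the left side is at least $\frac23(1-6T/M)^T\ge\frac12$. ∎

### 3.2 Counting broken routes

The next lemma is deterministic.

**Lemma 9.** *Consider a run with $Q\le s$.*

- *(a) If $s=s_0$, then $X\le2^{r(H)}/100$.*
- *(b) If $1\le s\le M^{3/4}$, then $X\le3(5\beta\Gamma^3)^K$, where $K=\lceil T/h\rceil$, $\beta=\max\{1,5000s^2/M\}$, and $\Gamma$ is as in Lemma 6.*

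*Proof.* Let $W$ consist of $Y$ and the endpoints of the edges in $H$. Then $|W|\le m:=3s$. We assign a factor $1/M$ of a route's weight to each switch. The switches of a covered route are of three kinds.

- A **link** has $x_j=0$, and its edge $v_{j-1}v_j$ lies in $H$. Given this edge, there are at most $M$ choices of $u_j$, of total weight at most $1$.
- A **free jump** has $x_j=1$ and $v_j\notin W$. Given $v_{j-1}$, the choices have total weight at most $16$.
- An **anchored jump** is any other switch. If $x_j=0$, the touched edge is $u_jw_j$, so $u_j\in W$. If $x_j=1$, then $v_j\in W$. Given $v_{j-1}$, the choices have total weight at most $32m/M$.

The touched edge of a free jump must be $v_{j-1}u_j$. So a free jump starts in $W$ and ends outside $W$. It cannot be the last switch, since $v_\ell=Y\in W$. The next switch cannot be a link or a free jump, since both start in $W$. Hence every free jump is followed by an anchored jump.

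Define a **break** to be an anchored jump, together with the preceding switch if that is a free jump. The breaks starting at a given vertex have total weight at most
$$\omega:=(1+16)\cdot32m/M=544m/M.$$
Every covered broken route has the form
$$\text{path},\ \text{break},\ \text{path},\ \dots,\ \text{break},\ \text{path},$$
with $k\ge1$ breaks. The paths consist of links, lie in $H$, are vertex-disjoint, and may have length zero. The first starts at $o$ and the last ends at $Y$.

(a) Working from left to right, choose the end vertex of each nonfinal path and the break that follows it. Each such pair of choices has total weight at most $m\omega$. These choices prescribe the odd-degree vertices of the union of all the paths. There are at most $2^{r(H)}$ possible unions, and the union determines the paths because they are vertex-disjoint. Since $m\omega=4896s_0^2/M<0.005$,
$$X\le2^{r(H)}\sum_{k\ge1}(m\omega)^k\le2^{r(H)}/100.$$

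(b) A path has class $0$ if its length is at most $h$, and class $i\ge1$ if its length lies in $(ih,(i+1)h]$. The classes along a route sum to at most $K$.

From a given vertex there are at most $16^{h+1}\le M^{1/8}$ paths of class $0$. Together with a following break, they have total weight at most $M^{1/8}\omega\le1/2$. By Lemma 6, there are at most $m\Gamma^{i+1}$ paths of class $i\ge1$ from that vertex. Together with a following break, these have total weight at most $\beta\Gamma^{2i}$.

Put $\zeta=1/(5\beta\Gamma^2)$, and multiply the weight of each nonfinal path of class $i$ by $\zeta^i$. This reduces the weight of a route by a factor of at most $\zeta^{-K}$. The choices of one path and its following break now have total weight at most
$$\frac12+\sum_{i\ge1}5^{-i}=\frac34.$$
The final path has prescribed endpoints, so Lemma 6 leaves at most $\Gamma^K$ choices for it. Therefore
$$X\le\zeta^{-K}\Gamma^K\sum_{k\ge1}(3/4)^k=3(5\beta\Gamma^3)^K.\qquad∎$$

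### 3.3 Proof of Proposition 7

Apply Lemma 5 to the first $\lfloor s_0\rfloor$ queries. Together with Lemma 9(a), it gives
$$\mathbb E[X\mathbf 1_{Q\le s_0}]\le\frac1{100}\sum_{i\ge0}\frac{(8s_0^2/M)^i}{i!}\le\frac1{50}.\tag{6}$$
Lemma 8 and (4) now give $\frac12\le\frac1{50}+e^{4T}f(s_0)$. This proves (a).

For (b), put $B=T+s^2/M$. By (4), runs with $Q>s$ contribute at most $e^{-T}$ to $\mathbb EX$. Lemma 5 and the bound $i!\ge(i/e)^i$ give
$$\Pr[Q\le s,\ r(H)\ge40B]\le(e/10)^{40B}\le e^{-40T},$$
so these runs contribute at most $e^{-36T}$. Consider the event
$$\mathcal E=\{G\text{ is good},\ s_0<Q\le s,\ r(H)<40B\}.$$
We have $\Pr[\mathcal E]\le f(s_0)$. By Lemma 8 and (6), we also have $\mathbb E[X\mathbf 1_{\mathcal E}]\ge1/4$.

On $\mathcal E$, Lemma 9(b) gives $X\le(C_1B^48^\rho)^K$ for an absolute constant $C_1$. Moreover,
$$K\le24T/\ln M\le0.048\ln M,$$
so $64^K\le M^{1/4}$. By (3),
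$$\mathbb E\,64^{K\rho}\le64^{4K}+\sum_{i\ge5}M^{1-i/4}\le2\cdot64^{4K}.$$
The Cauchy–Schwarz inequality now yields
$$\frac1{16}\le(C_1B^4)^{2K}\cdot2\cdot64^{4K}\cdot f(s_0).$$
Since $B\ge\ln M$ is large, $f(s_0)\ge B^{-10K}\ge B^{-240T/\ln M}$. ∎

## 4 From expanders to chains with a small gap

To obtain the right dependence on $\gamma$, we replace each vertex by a block of $\Theta(1/\gamma)$ states and hide its edges at random positions in the block. Small expanders attached by bridges are used in a similar way to slow down random walks in [BEOF22].

Let $L$ be the largest even integer at most $1/(128\gamma)$. Choose $\gamma_0$ so small that $L\ge\max\{64,1/(200\gamma)\}$ and a good coloured graph $J$ on $[L]$ exists. Let $M$ be the largest even integer at most $N/L$.

Given a coloured graph $G$ on $[M]$, we build a graph on $[M]\times[L]$. Put a copy of $J$ on each **block** $\{v\}\times[L]$. Choose injections $\varphi_v:[16]\to[L]$, and call the states $(v,\varphi_v(\alpha))$ **ports**. For each edge $vw$ of colour $\alpha$, add a **bridge** between $(v,\varphi_v(\alpha))$ and $(w,\varphi_w(\alpha))$. Let $\Delta$ be the Laplacian of the resulting graph, and put $P=I-\Delta/64$. Finally, label the states with distinct strings.

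**Lemma 10.** *If $G$ is good, then $P$ is a symmetric $(N,\gamma)$-chain in which each state has at most $17$ neighbours.*

*Proof.* Degrees are at most $17$, so $P$ is symmetric and stochastic, and its eigenvalues are nonnegative. The uniform distribution is stationary, and $ML\le N$.

Let $g$ be a function on the states with sum zero, and put $D=g^\top\Delta g$. Let $\bar g_v$ be its average on block $v$, and let $g'$ be $g$ minus these block averages. Since $J$ is good, $\|g'\|^2\le D/4$. Since $G$ is good and the bridges form a matching,
$$\sum_v\bar g_v^2\le\frac14\sum_{vw\in G}(\bar g_v-\bar g_w)^2\le\frac34\big(D+\|g'\|^2\big)\le D.$$
Thus $\|g\|^2=\|g'\|^2+L\sum_v\bar g_v^2\le2LD$. The chain is irreducible, and its gap is at least $1/(128L)\ge\gamma$. ∎

*Proof of Theorem 2.* Set $T=\lceil9600t/L\rceil$. Since $1/\gamma\le t\le N^{1/10}$, for large $N$ we have
$$M\ge\gamma N\ge N^{9/10},\qquad\ln M\le T\le2\cdot10^6\kappa\ln N\le M^{1/8}.$$
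Also $s_0\ge\sqrt{N/t}/1000\ge\sqrt N/t$, because $t\ge\ln N$ is large.

We turn the sampler into a graph algorithm. The algorithm chooses the injections $\varphi_v$ and the labelling independently and uniformly, and runs the sampler from the state $(o,1)$. When the sampler queries a port $(v,\varphi_v(\alpha))$, the algorithm queries $(v,\alpha)$ in order to answer. All other queries can be answered without consulting $G$. The output $Y$ is the block of the returned state.

By Lemma 10, property (i) of Proposition 7 holds. Since $Q\le\tau$, we also have $f(s)\le F(s)$ for every $s$.

To check (ii), consider the sampler's first $n=\lfloor10t\rfloor$ queries.

*Few bridges are found.* Condition on $G$, the labelling, the sampler's random choices, the earlier answers, and the colours of the bridges found so far. In each block, the undiscovered ports are uniformly distributed over the positions that have been neither queried nor seen as the end of a bridge. So a query to a block with fewer than $L/2$ earlier queries finds a new bridge with probability at most
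$$\frac{16}{L/2-16}\le\frac{64}L.$$
At most $2n/L$ blocks receive $L/2$ or more queries, and each has $16$ bridges. The expected number of bridges found is therefore at most $96n/L\le T/10$. More than $T$ are found with probability at most $1/10$.

*No state is guessed.* Now fix the unlabelled chain and expose the labelling as the run proceeds. A string that has not yet appeared is the label of a state with conditional probability at most $N/(N^3-N-n)\le2/N^2$. The probability that such a guess succeeds, in one of the first $n$ queries or in an output made by then, is $o(1)$.

Further, $G$ is very good with probability $1-o(1)$. On every good graph, $\Pr[\tau>10t]\le1/10$ and $\Pr[Y=o]=1/M$.

Outside these exceptional events, the returned state is connected to $(o,1)$ by transitions that the sampler has seen. Hence $H$ contains an $o$–$Y$ path of length between $1$ and $T$. This happens with probability at least $4/5-o(1)$, which proves (ii).

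Proposition 7(a) now gives $F(\sqrt N/t)\ge e^{-5T}\ge N^{-C\kappa}$, provided $C\ge10^7$. This is part (a).

For part (b), take $s=N^{1/2+\eta}\le N^{5/8}\le M^{3/4}$. If $c$ is small enough, then $T\le(\ln M)^2/500$. Since $1/\gamma\le t\le N^\eta$,
$$T+s^2/M\le2\cdot10^6t+N^{2\eta}/\gamma\le N^{4\eta}.$$
Also $T/\ln M=O(\kappa)$. If $F(s)<N^{-C\kappa}$, Proposition 7(b) therefore gives $F(\sqrt N/t)\ge N^{-C\eta\kappa}$ for a large enough constant $C$.

For part (c), decrease $c$ so that $c\le\min\{1/8,1/(4C)\}$, and put $\eta=c/\kappa$. If $N^\eta<t$, then $N^{1/2+\eta}/t^2<\sqrt N/t$, and (a) suffices. Otherwise $\kappa\le c\ln N/\ln t\le c\ln N$, so (b) applies. Markov's inequality excludes its second alternative:
$$F(\sqrt N/t)\le t^2/\sqrt N\le N^{-3/10}<N^{-C\eta\kappa}.$$
Its first alternative implies (c). ∎

## 5 Perfect sampling with a short slow branch

We now prove Theorem 3. Under its hypotheses, set
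$$a=\Big\lceil\frac{2\ln N}\gamma\Big\rceil,\quad k=\Big\lfloor\frac\kappa5\Big\rfloor,\quad\theta=N^{-\eta/4},\quad u=N^{\eta/8},\quad m=\Big\lceil\frac{1000u\sqrt N}\theta\Big\rceil.$$
We have $u\ge t^2\ge(\ln N)^2$. For large $N$ this implies $2\theta\le N^{-\eta/5}\le1/2$. By (1), $|q_a-1|\le1/N$ everywhere.

The sampler only queries states that it has seen, and it stores all answers. Hence $\tau\le N$ on every run.

### 5.1 A small unbiased estimator

We start from the collision estimator for reversible chains [GR00, BL15]. To make it bounded, we truncate it. To remove the resulting bias, we use a rare exhaustive computation, following the idea of [GLMP24].

**Lemma 11.** *There is a procedure $\mathrm{Est}(x,y)$ that, given two states, returns a random variable $Z$ with*
$$|Z|\le2\theta,\qquad\mathbb EZ=q_{2a}(x,y)-1.$$
*It makes $O(ma)$ queries, except with probability $e^{-2u}$.*

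*Proof.* Draw $X_1,\dots,X_m$ from $P^a(x,\cdot)$ and $Y_1,\dots,Y_m$ from $P^a(y,\cdot)$, all independently. Put
$$U=\frac1{m^2}\sum_{i,j}\frac{\mathbf 1[X_i=Y_j]}{\pi(X_i)}.$$
Then $0\le U\le N$, and reversibility gives $\mathbb EU=q_{2a}(x,y)$.

Let $A_z$ be the number of indices $i$ with $X_i=z$. It is binomial with mean at most $2m\pi(z)$. We use the Chernoff bound $\Pr[A_z\ge R]\le2^{-R}$, valid for $R\ge6\mathbb EA_z$. It shows that, except with probability $Ne^{-4u}$,
$$A_z\le12m\pi(z)+6u\quad\text{for all }z.$$

Condition on values of the $X_i$ with this property. Then $U=\sum_jA_{Y_j}/(m^2\pi(Y_j))$ is a sum of independent terms in $[0,b]$, where
$$b=\frac{12}m+\frac{6uN}{m^2}\le\frac{13\theta^2}{1000u}.$$
Its conditional mean $\mu=m^{-1}\sum_iq_a(y,X_i)$ is within $1/N\le\theta/2$ of $1$. The multiplicative Chernoff bound gives
$$\Pr[|U-\mu|>\theta/2]\le2\exp\Big(-\frac{\theta^2}{12\mu b}\Big)\le2e^{-4u}.$$
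Altogether, $\Pr[|U-1|>\theta]\le(N+2)e^{-4u}$.

Let $Z_0=(U-1)\mathbf 1[|U-1|\le\theta]$ and $\xi=\mathbb E[U-1]-\mathbb EZ_0$. Since $u\ge(\ln N)^2$,
$$|\xi|\le N(N+2)e^{-4u}\le\theta e^{-2u}.$$
With probability $e^{-2u}$, the procedure explores the whole chain, computes $\xi$, and returns $Z_0+e^{2u}\xi$. Otherwise it returns $Z_0$. ∎

### 5.2 Rejection from an estimator

The next procedure is a version of the second reduction in [GLMP24]. It replaces the exact evaluation of the acceptance probability by the two-coin Bernoulli factory of Gonçalves, Łatuszyński and Roberts [GŁR17].

Let $0<\varepsilon\le1/2$, and let $p$ be a distribution that we can sample. Suppose that for each state $y$ we can generate independent copies of a variable $W_y$ with
$$|W_y|\le\varepsilon,\qquad\mathbb EW_y=p(y)/\pi(y)-1.$$

> **Algorithm** $\mathrm{Reject}(p,W,\varepsilon)$
>
> Draw $y\sim p$, and repeat the following round.
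> 1. With probability $\frac{1-\varepsilon}{1+\varepsilon}$, return $y$.
> 2. Otherwise generate a fresh $W_y$. With probability $\frac12(1+W_y/\varepsilon)$, replace $y$ by a fresh sample from $p$.

**Lemma 12.** *The output of $\mathrm{Reject}$ has distribution $\pi$. Its number of rounds is geometric with success probability $\frac{1-\varepsilon}{1+\varepsilon}\ge\max\{\frac13,1-2\varepsilon\}$.*

*Proof.* The second claim follows from step 1. In each round, the current proposal $y$ is returned with probability $(1-\varepsilon)/(1+\varepsilon)$, and replaced with probability $(\varepsilon+\mathbb EW_y)/(1+\varepsilon)$. So it is returned before it is replaced with probability
$$\frac{1-\varepsilon}{1+\mathbb EW_y}=(1-\varepsilon)\frac{\pi(y)}{p(y)}.$$
Each fresh proposal therefore yields the output $y$ with probability $(1-\varepsilon)\pi(y)$. ∎

### 5.3 Multiplying the estimators

*Proof of Theorem 3.* We use Reject twice. First take $p=P^{2a}(o,\cdot)$, $W_y=\mathrm{Est}(o,y)$ and $\varepsilon=1/2$. By Lemmas 11 and 12, this is a perfect sampler. We call it Slow.

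For the final sampler, take $p=P^{2ak}(o,\cdot)$. To generate $W_y$, draw independent states $z_1,\dots,z_{k-1}$ using Slow. Put $z_0=o$ and $z_k=y$, and let
$$W_y=\prod_{i=1}^k\mathrm{Est}(z_{i-1},z_i),$$
with independent randomness in the $k$ calls. Conditioning on the $z_i$ and applying (2) repeatedly gives
$$\mathbb EW_y=q_{2ak}(o,y)-1.$$
Since $\kappa\ge30/\eta\ge240$, we have $k\ge\kappa/6$. Hence
$$|W_y|\le\varepsilon:=(2\theta)^k\le N^{-\eta\kappa/30}\le1/N.$$
By Lemma 12, $\mathrm{Reject}(p,W,\varepsilon)$ is a perfect sampler.

With probability at least $1-2\varepsilon$, it stops in its first round, after at most $2ak\le t-2$ queries. Thus $F(t)\le2\varepsilon$ and
$$\mathbb E\tau\le t-2+2\varepsilon N\le t.$$

For the remaining bound, put $R=\lceil5u\rceil$. Any call to Reject lasts more than $R$ rounds with probability at most $(2/3)^R\le e^{-2u}$. Consider the following events:

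- the outer call lasts at most $R$ rounds;
- each of the first $kR$ calls to Slow lasts at most $R$ rounds;
- none of the first $kR(R+1)$ calls to Est explores the whole chain.

Since $k\le t\le u$, all three hold except with probability $O(kR^2)e^{-2u}\le e^{-u}$. When they hold, there are no further calls to Slow or Est, and
$$\tau=O(kR^2ma)=O\big(tu^3\sqrt N/\theta\big)=O\big(N^{1/2+11\eta/16}\big).$$
This is at most $N^{1/2+\eta}$, because $N^\eta\ge(\ln N)^{16}$ is large. ∎

## 6 Proof of the main theorem

Take $\gamma_0,c,C$ from Theorem 2, and put $C_0=2C$ and $\eta_0=\min\{c/2,1/8\}$.

**Upper bounds.** By (1), a walk of $\lceil\gamma^{-1}\ln(N/\delta)\rceil\le3t_\delta$ steps has a distribution $p\le(1+\delta)\pi$. The first reduction of [GLMP24] returns the end of this walk with probability $1/(1+\delta)$. Otherwise it explores the whole chain and samples from $((1+\delta)\pi-p)/\delta$. Thus $\mathrm{Cost}(s,\delta)\le3t_\delta+1$ whenever $s\ge3t_\delta$.

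This proves the upper bound in part 1, and in part 2 when $\ln(1/\delta)\le(\ln N)/\eta$. In the remaining case, take $\kappa=30/\eta$. Then
$$t=\frac{30\ln N}{\eta\gamma}\le30t_\delta\le t_\delta^2\le N^{\eta/16},\qquad\exp(-N^{\eta/8})\le\exp(-t_\delta^4)\le\delta.$$
Theorem 3 gives $\mathrm{Cost}(s,\delta)\le t$.

**Lower bounds.** In parts 1 and 2 respectively, put
$$\kappa=\frac{\ln(1/\delta)}{2C\ln N},\qquad\kappa=\min\Big\{\frac{\ln(1/\delta)}{2C\ln N},\ \frac c{2\eta}\Big\}.$$
In both cases $\kappa\ge1$, $t=\kappa\gamma^{-1}\ln N\le t_\delta$, and $N^{-C\kappa}\ge\sqrt\delta>\delta$.

Suppose that a perfect sampler has $\mathbb E\tau\le t$ on all inputs. In part 1 we have $s\le\sqrt N/t$, so Theorem 2(a) gives $F(s)>\delta$. In part 2 we have
$$N^{1/2+c/\kappa}/t^2\ge N^{1/2+2\eta}/t_\delta^2\ge s,$$
so Theorem 2(c) gives $F(s)>\delta$. Hence $\mathrm{Cost}(s,\delta)\ge t$ in both parts. ∎
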